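\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amssymb}
\usepackage{amsmath}
\journalname{}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Ky Fan inequalities for quasiequilibria in infinite dimensions: reflexivity and the Schur property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Castellani, Giuli and Pappalardo proved several existence theorems for quasiequilibrium problems in $\R^n$ whose constraint map is lower semicontinuous and has a closed set of fixed points.
For constraint maps with closed convex values, we characterize the metrizable compact convex domains on which three of these theorems remain true.
For bifunctions that are convex and lower semicontinuous in the second variable, their basic theorem holds if and only if every closed face of the domain is affinely homeomorphic to a weakly compact convex body of a reflexive Banach space.
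Their theorem on bifunctions extended to a neighborhood of the domain holds if and only if the domain is a limited set, provided that the ambient locally convex space is separable or carries its weak topology.
Their theorem on full dimensional constraints holds only in finite dimensions.
In the dual of a separable Banach space $X$ with the weak$^*$ topology, and for convex bifunctions defined on the whole space in the second variable, the first two theorems characterize respectively the reflexivity and the Schur property of $X$.
\end{abstract}

\section{Introduction}

The minimax inequality of Ky Fan \cite{Fa72} provides a point $x$ of a compact convex set $C$ such that $f(x,y)\ge0$ for all $y\in C$, whenever $f$ vanishes on the diagonal, is upper semicontinuous in $x$ and is quasiconvex in $y$.
It is the basic existence theorem for equilibrium problems \cite{BlOe94,BiCaPaPa13}, and it is valid in every Hausdorff topological vector space.
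In a quasiequilibrium problem both $x$ and $y$ must belong to a set $K(x)$ which moves with $x$.
This format covers quasivariational inequalities and generalized Nash games, and it arose from infinite dimensional models \cite{Mo76}.

Cubiotti \cite{Cu95,Cu97} showed that in $\R^n$ the usual upper semicontinuity of $K$ can be dropped if $K$ is lower semicontinuous and its set $\fix K$ of fixed points is closed.
Castellani, Giuli and Pappalardo \cite{CGP} gave this approach a form which contains the finite dimensional Ky Fan inequality.
Their hypotheses concern the map $F(x):=\{y\in C:f(x,y)<0\}$.
Their basic theorem asks that $F$ be convex-valued and lower semicontinuous on $\fix K$, and that $F\cap K$ be lower semicontinuous on the boundary of $\fix K$.
From it they deduce three criteria in which the assumptions on $f$ and $K$ are decoupled: one for bifunctions which extend to a neighborhood of $C$, one for polytopes, and one for full dimensional constraints.
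Related results on unbounded subsets of $\R^n$ are in \cite{CoHaSv19}.

The passage to infinite dimensions is delicate.
A proposed extension of Cubiotti's theorem was refuted in \cite{CaGi16}.
Positive results, based on the selection theory of Michael \cite{Mi56} for nonclosed values, were obtained in separable Banach spaces \cite{CaGi15} and in metrizable spaces \cite{CaGi20}.
On the other side, the open graph lemmas behind the decoupled criteria fail in a Hilbert space with the weak topology \cite{Ba12} (see also \cite{GhKhUy}).
These works either give sufficient conditions or rule out a method of proof.
To our knowledge, none of them says where the existence theorems themselves are true.

The purpose of this paper is to answer that question for the three theorems of \cite{CGP} which do not concern polytopes.
We let $C$ be a metrizable compact convex subset of a locally convex space, and we require the values of $K$ to be closed.
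Each theorem has a different range.
\begin{enumerate}
\item[1)]
For $f(x,\cdot)$ convex and lower semicontinuous, the basic theorem holds on $C$ exactly when every closed face of $C$ is affinely homeomorphic to a weakly compact convex body of a reflexive space.
For the unconstrained problem the condition is required of $C$ alone (Theorem \ref{th:reflexive}).
\item[2)]
If the ambient space is separable or carries its weak topology, the criterion for extended bifunctions holds on $C$ exactly when $C$ is limited, that is, when pointwise null sequences of continuous linear functionals converge uniformly on $C$ (Theorem \ref{th:limited}).
\item[3)]
The criterion for full dimensional constraints holds on $C$ exactly when $C$ is finite dimensional (Theorem \ref{th:finite}).
\end{enumerate}
Thus finite dimensionality plays two unrelated roles in \cite{CGP}.
In duals of separable Banach spaces one of them is taken over by reflexivity and the other by the Schur property (Corollary \ref{cor:dual}).
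All the necessity statements are proved by constructing problems without solutions.

Section 2 collects the facts on selections and on convex sets that we need.
Section 3 contains the three characterizations, and Section 4 some final comments.

\section{Basic concepts}

Throughout, $E$ is a real Hausdorff locally convex space with dual $E'$, and $C\subseteq E$ is nonempty, convex, compact and metrizable.
Countably many elements of $E'$ separate the points of $C$, so $C$ is affinely homeomorphic to a compact subset of $\ell_2$.
Hence selection theorems for Banach spaces apply to maps with values in $C$.
We write $\partial_C Z$ for the boundary of $Z$ relative to $C$, and $t^+:=\max\{t,0\}$.

A map $\Phi:T\rightrightarrows C$ is lower semicontinuous if $\{x:\Phi(x)\cap V\ne\emptyset\}$ is open for every open set $V$.
It has open lower sections if $\{x:y\in\Phi(x)\}$ is open for every $y$.
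We call it continuous if it is lower semicontinuous and has closed graph.
It has one of these properties on $Z\subseteq T$ if its restriction to $Z$ does.
We use two classical results; for the first see \cite[Proposition 1.4, Theorem 3.2$''$ and Lemma 5.2]{Mi56}, and for the second see \cite{AlBo06}.
\vskip.3truecm
\noindent{\bf Michael selection Theorem.}
\emph{Let $T$ be a metric space and $\Phi:T\rightrightarrows C$ be lower semicontinuous with nonempty closed convex values.
Every continuous selection defined on a closed, possibly empty, subset of $T$ extends to a continuous selection on $T$.
Moreover there are continuous selections $g_n$ such that $\{g_n(x):n\ge1\}$ is dense in $\Phi(x)$ for every $x$.}
\vskip.3truecm
\noindent{\bf Kakutani--Fan--Glicksberg Theorem.}
\emph{Every map $\Phi:C\rightrightarrows C$ with closed graph and nonempty convex values has a fixed point.}
\vskip.3truecm

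A point $z$ of a closed convex set $D\subseteq C$ is a \emph{nonsupport point} of $D$ if every continuous affine function on $D$ which attains its maximum at $z$ is constant.
If $(y_n)$ is dense in $D$, then $\sum_{n\ge1}2^{-n}y_n$ is such a point.
The next lemma is Michael's device for nonclosed values.

\begin{lemma}\label{le:selection}
Let $T$ be a metric space and $\Phi:T\rightrightarrows C$ be lower semicontinuous with nonempty convex values.
If each $\Phi(x)$ contains all the nonsupport points of its closure, then $\Phi$ has a continuous selection.
\end{lemma}
{\bf Proof.} The map $x\mapsto\cl\Phi(x)$ is lower semicontinuous.
Take a pointwise dense sequence $(g_n)$ of its continuous selections.
Then $\sum_n2^{-n}g_n$ is a continuous selection of $\Phi$.
\qed

A \emph{face} of $C$ is a nonempty convex set $S\subseteq C$ such that $tx+(1-t)y\in S$, with $x,y\in C$ and $0<t<1$, forces $x,y\in S$.
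In particular $C$ is a face.
Closed faces of closed faces, and nonempty intersections of closed faces, are closed faces.
A point $c$ of a convex set $S$ is a \emph{core point} if for every $y\in S$ there is $t>0$ with $c-t(y-c)\in S$.

\begin{definition}
A compact convex set is a \emph{reflexive body} if it is affinely homeomorphic to a closed bounded convex set with nonempty norm interior in a reflexive Banach space, endowed with the weak topology.
\end{definition}

Every finite dimensional compact convex set, including a singleton, is a reflexive body.
On a reflexive body every bounded affine function is continuous, because it extends to a norm continuous affine function on the space.
Hence the weak$^*$ compact unit ball of a nonreflexive dual space is not a reflexive body.
Neither is the set of probability measures on an infinite compact metric space, since the mass at a nonisolated point is a discontinuous function of the measure.

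\begin{lemma}\label{le:body}
Let $S\subseteq C$ be closed and convex, and suppose it has a core point.
Then $S$ is affinely homeomorphic to a weak$^*$ compact convex subset of the dual of a separable Banach space, having the origin in its norm interior.
\end{lemma}
{\bf Proof.} Translate the core point to the origin.
Let $Y$ be the linear span of $S$, normed by the gauge of the compact metrizable set $B:=S-S$.
The Dixmier--Ng theorem \cite{Ng71} states that a normed space whose closed unit ball $B$ is compact in a Hausdorff locally convex topology is the dual of the Banach space $X$ of linear functionals which are continuous on $B$.
By compactness, the topology of $B$ is the weak$^*$ topology.
The space $X$ is separable, being a subspace of the continuous functions on $B$.
Finally $S$ is norm closed, convex and absorbing in $Y=X^*$, so it is a neighborhood of the origin by the Baire theorem.
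\qed

The following two lemmas will allow us to work on a face of $C$.

\begin{lemma}\label{le:separation}
Let $x\in C$ and let $Q\subseteq C$ be a nonempty closed convex set such that $x\notin tQ+(1-t)C$ for all $t\in(0,1]$.
For every $\varepsilon>0$ there is a continuous affine function $h\ge0$ on $C$ with $h\ge1$ on $Q$ and $h(x)<\varepsilon$.
\end{lemma}
{\bf Proof.} Put $t:=\min\{\varepsilon,1\}$.
By strict separation there is $p\in E'$ with $p(x)<t\min_Qp+(1-t)\min_Cp$.
The function $h_0:=p-\min_Cp$ satisfies $0\le h_0(x)<t\min_Qh_0$.
Take $h:=h_0/\min_Qh_0$.
\qed

\begin{lemma}\label{le:extension}
A bounded lower semicontinuous convex function $\varphi_0$ on a closed face $S$ of $C$ extends to a bounded lower semicontinuous convex function on $C$.
\end{lemma}
{\bf Proof.} Fix $M>\sup\varphi_0$.
Let $\varphi$ be the supremum of the continuous affine functions $u$ on $C$ such that $u\le\varphi_0$ on $S$ and $u\le M$ on $C$.
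It suffices to find, for $x\in S$ and $\alpha<\varphi_0(x)$, such a function with $u(x)>\alpha$.

Choose a continuous affine function $a$ on $E$ with $a\le\varphi_0$ on $S$ and $a(x)>\alpha$.
If $Q:=\{y\in C:a(y)\ge M\}$ is empty, take $u:=a$.
Otherwise Lemma \ref{le:separation} applies to $x$ and $Q$, because $Q$ misses the face $S$.
With the resulting $h$ and $\varepsilon$ small enough, take $u:=a-(\max_Ca-M)h$.
\qed

Nonreflexivity will be used through a convex body which has a weak$^*$ dense convex set in its norm boundary.
The triangular system in the proof follows James \cite{Ja64}.

\begin{lemma}\label{le:james}
Let $X$ be a separable nonreflexive Banach space.
There is a bounded convex set $G\subseteq X^*$ whose weak$^*$ closure $D$ contains the closed unit ball, and such that the gauge of $D$ equals $1$ on $G$.
\end{lemma}
{\bf Proof.} Take $\xi\in X^{**}\setminus X$ with $\|\xi\|<1$ and put $\delta:=\dist(\xi,X)>0$.
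Let $(u_i)$ be dense in $X$, and let $(v_i)$ be weak$^*$ dense in the closed unit ball of $X^*$.
We choose $e_n\in X^*$ and $a_n\in X$ inductively so that
\begin{enumerate}
\item[a)]
$\xi(e_n)=1$, $\|e_n\|\le2/\delta$, and $e_n$ vanishes at $u_1,\dots,u_n,a_1,\dots,a_{n-1}$;
\item[b)]
$\|a_n\|\le1$, and $a_n$ agrees with $\xi$ at $v_1,\dots,v_n,e_1,\dots,e_n$.
\end{enumerate}
The first choice is possible because, for a finite dimensional subspace $N\subseteq X$, the norm of $\xi$ on $N^\perp$ is $\dist(\xi,N)\ge\delta$.
The second is possible by Helly's lemma \cite{Me98}.
By a), $e_n\to0$ in the weak$^*$ topology.

Let $G$ be the convex hull of the bounded family
$$g_{i,m}:=v_i+(1-\xi(v_i))e_m,\qquad 1\le i\le m.$$
Since $g_{i,m}\to v_i$ as $m\to\infty$, the set $D$ contains the unit ball.
For $n\ge m$ we have $\langle g_{i,m},a_n\rangle=\xi(g_{i,m})=1$.
For $n<m$ we have $\langle g_{i,m},a_n\rangle=\langle v_i,a_n\rangle\le1$.
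Hence every $a_n$ is at most $1$ on $D$, while each $g\in G$ satisfies $\langle g,a_n\rangle=1$ for large $n$.
Therefore $g\notin tD$ for $0<t<1$.
\qed

Lastly, we say that $C$ is \emph{limited} in $E$ if every sequence in $E'$ which tends to zero pointwise on $E$ does so uniformly on $C$.
In a separable Banach space the limited sets are relatively norm compact \cite{BoDi84}.
A Banach space has the \emph{Schur property} if its weakly null sequences are norm null; the standard example is $\ell_1$.

\section{Existence results}

Let $f:C\times C\to\R$ be an equilibrium bifunction, that is $f(x,x)=0$ for all $x\in C$, and put
$$F(x):=\{y\in C:f(x,y)<0\}.$$
We consider the equilibrium problem
\begin{equation}\label{eq:ep}
\mbox{find } x\in C \mbox{ such that } F(x)=\emptyset
\end{equation}
and, for $K:C\rightrightarrows C$, the quasiequilibrium problem
\begin{equation}\label{eq:qep}
\mbox{find } x\in K(x) \mbox{ such that } F(x)\cap K(x)=\emptyset.
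\end{equation}
We call $K$ \emph{admissible} if it is lower semicontinuous with nonempty closed convex values and $\fix K$ is closed.
Our existence proofs rest on a variant of the gluing argument in \cite[Theorem 3.1]{CGP}.

\begin{lemma}\label{le:gluing}
Let $K$ be admissible and $F$ be convex-valued on $\fix K$.
It is impossible that $F$ has a continuous selection on $\fix K$ and also $F\cap K$ has a continuous selection on $\partial_C\fix K$.
\end{lemma}
{\bf Proof.} Put $Z:=\fix K$ and $\Gamma:=\partial_CZ$, and suppose that $g$ and $k$ are such selections.
Extend $k$ to a continuous selection of $K$ on $C$ and define
$$\Psi(x):=\left\{\begin{array}{ll}
\{g(x)\} & \mbox{ if } x\in Z\setminus\Gamma,\\
{}[g(x),k(x)] & \mbox{ if } x\in\Gamma,\\
\{k(x)\} & \mbox{ if } x\notin Z.
\end{array}\right.$$
The graph of $\Psi$ is the union of three compact sets: the graph of $g$, the graph of $k$ over $\Gamma\cup(C\setminus Z)$, and the segments over $\Gamma$.
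So $\Psi$ has a fixed point $x$.
If $x\notin Z$, then $x\in K(x)$, which is absurd.
If $x\in Z$, then $x\in F(x)$, against $f(x,x)=0$.
\qed

Our first result gives the exact range of \cite[Theorem 3.1]{CGP}, and of the unconstrained inequality which precedes it there, for convex lower semicontinuous bifunctions.

\begin{theorem}\label{th:reflexive}
Consider the equilibrium bifunctions $f$ such that $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
\begin{enumerate}
\item[\em a)]
Problem (\ref{eq:ep}) has a solution for every such $f$ with $F$ lower semicontinuous if and only if $C$ is a reflexive body.
\item[\em b)]
Problem (\ref{eq:qep}) has a solution for every such $f$ and every admissible $K$ satisfying
\begin{equation}\label{eq:coupled}
\begin{array}{l}
F \mbox{ is lower semicontinuous on } \fix K,\\
F\cap K \mbox{ is lower semicontinuous on } \partial_C\fix K
\end{array}
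\end{equation}
if and only if every closed face of $C$ is a reflexive body.
\end{enumerate}
\end{theorem}

The necessity in both parts comes from one construction.
Its half-spaces, which become invisible in the limit, were suggested by \cite[Example 6.3]{Mi56}.

\begin{proposition}\label{pr:counter}
Let $S$ be a closed face of $C$ which is not a reflexive body.
There is an equilibrium bifunction $f$, convex and lower semicontinuous in the second variable, such that $F$ and $F\cap S$ are lower semicontinuous on $S$ and have nonempty values there.
\end{proposition}
{\bf Proof.} Put $f(x,\cdot):=0$ for $x\notin S$.
For $x\in S$ we distinguish two cases.

\emph{Case 1: $S$ has no core point.}
For each $x\in S$ there is $w\in S$ such that $x-t(w-x)\notin S$ for all $t>0$.
Since $S$ is a face, $x\notin tw+(1-t)C$ for all $t\in(0,1]$.
Lemma \ref{le:separation} gives continuous affine functions $h_n\ge0$ on $C$ with $h_n(w)\ge1$ and $h_n(x)<1/n$.
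Define
$$f(x,y):=\sup_{n\ge1}\,(-h_n(y)).$$
This function of $y$ is finite, convex, lower semicontinuous and nonpositive, with $f(x,x)=0$ and $f(x,w)\le-1$.
Hence $(1-t)y+tw\in F(x)$ for all $y\in C$ and $t\in(0,1]$.
So $F(x)$ is dense in $C$ and $F(x)\cap S$ is dense in $S$.
A map whose values are all dense in the same set is lower semicontinuous.

\emph{Case 2: $S$ has a core point.}
By Lemma \ref{le:body} we identify $S$ with a weak$^*$ compact convex norm neighborhood of the origin in $X^*$, where $X$ is separable.
The space $X$ is not reflexive, since $S$ is not a reflexive body.
Take $G$ and $D$ from Lemma \ref{le:james}, multiplied by a positive constant so that $D\subseteq S$.
The gauge $\gamma$ of $D$ is convex, Lipschitz and weak$^*$ lower semicontinuous.
By Lemma \ref{le:extension}, the restriction of $\gamma-1$ to $S$ extends to a bounded lower semicontinuous convex function $\varphi$ on $C$.
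Put
$$W:=\{y\in C:\varphi(y)<0\},\qquad D_k:=(1-1/k)D\quad(k\ge1).$$
Then
$$W\cap S=\bigcup_kD_k,\qquad G\cap W=\emptyset,\qquad \cl G=\cl(W\cap S)=D.$$

Let $\rho\le1$ be a metric for the topology of $S$.
Enumerate as $R_1,R_2,\dots$ the compact sets $D_1$ and
$$\Big\{x\in D_{k+1}:\frac1{m+1}\le\rho(x,D_k)\le\frac1m\Big\},\qquad k,m\ge1.$$
They cover $W\cap S$, and each point belongs to at most two of them.
Write $J(x):=\{j:x\in R_j\}$.

Choose a sequence $(y_i)$ in $G\cup(W\setminus S)$, with $y_1\in G$, which contains a dense subset of $G$ and a dense subset of $W\setminus S$.
If a convex combination of the $y_i$ with positive weights lies in the face $S$, then all its terms lie in $S$, hence in $G$, and the combination lies in $G$.
So $\conv\{y_1,\dots,y_j\}$ misses every $D_k$.
Since $R_j$ is contained in some $D_k$, there is $l_j\in E'$ such that
\begin{equation}\label{eq:lj}
l_j(y_i-x)<0\qquad\mbox{for all } x\in R_j \mbox{ and } i\le j.
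\end{equation}
For $x\in S$ define
\begin{equation}\label{eq:f}
f(x,y):=\max\big(\{\varphi(y)-\varphi(x)^+\}\cup\{l_j(y-x):j\in J(x)\}\big).
\end{equation}
This is convex and lower semicontinuous in $y$.
Moreover $f(x,x)=0$, because $J(x)\ne\emptyset$ exactly when $\varphi(x)<0$.

The set
$$H(x):=\{y\in C:l_j(y-x)<0\mbox{ for all }j\in J(x)\}$$
is open in $C$.
We have $F(x)\supseteq W\cap H(x)$, with equality when $\varphi(x)\le0$.
By (\ref{eq:lj}),
\begin{equation}\label{eq:closed}
\{x\in S:y_i\notin H(x)\}=\bigcup_{j<i}\{x\in R_j:l_j(y_i-x)\ge0\},
\end{equation}
which is a closed set, and is empty for $i=1$.
Thus $H(x)$ is a neighborhood in $C$ of the point $y_1\in\cl(W\cap S)$, and so $F(x)\cap S\ne\emptyset$ for all $x\in S$.

It remains to show that $F\cap L$ is lower semicontinuous on $S$ for $L=C$ and $L=S$.
Let $x\in S$, let $V$ be open and let $y\in F(x)\cap L\cap V$.

If $\varphi(x)>0$, then $\{x'\in S:\varphi(x')>\varphi(y)^+\}$ is a neighborhood of $x$ in $S$.
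At its points $J(x')=\emptyset$ and $y\in F(x')$.

If $\varphi(x)\le0$, then $y\in W\cap L$, and the neighborhood $V\cap H(x)$ of $y$ contains some $y_i\in\cl(W\cap L)$.
Indeed we can take $y_i\in G$ if $y\in S$, and $y_i\in W\setminus S$ otherwise.
By (\ref{eq:closed}), for all $x'\in S$ near $x$ the set $V\cap H(x')$ is still a neighborhood of $y_i$ in $C$.
It therefore meets $W\cap L$, and so $V$ meets $F(x')\cap L$.
\qed

\vskip.3truecm
\noindent{\bf Proof of Theorem \ref{th:reflexive}.}
For the necessity in a), apply Proposition \ref{pr:counter} with $S=C$.
For the necessity in b), apply it to a closed face $S$ which is not a reflexive body, and put $K(x):=S$.
Then $\fix K=S$, condition (\ref{eq:coupled}) holds, and (\ref{eq:qep}) has no solution.

For the sufficiency, suppose that there is no solution, taking $K(x):=C$ in a).
Then $F$ and $F\cap K$ have nonempty values on $\fix K$.
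Each of these values has the form
$$M=\{y\in L:\varphi(y)<0\},$$
where $\varphi=f(x,\cdot)$ and $L\subseteq C$ is closed and convex; in a) we have $L=C$.
By Lemmas \ref{le:selection} and \ref{le:gluing}, we reach a contradiction once we show that every nonsupport point $z$ of $\cl M$ belongs to $M$.
We use the standard fact that a lower semicontinuous convex function on a Banach space is continuous and subdifferentiable in the interior of its domain.

a) Regard $C$ as a body in a reflexive space.
By the convexity of $\varphi$, the set $M$ contains a norm interior point of $C$.
By continuity, $M$ has nonempty norm interior.
If $z\notin M$, a nonzero continuous linear functional attains its maximum over $\cl M$ at $z$.
It is weakly continuous and is not constant on $M$, which is impossible.

b) Let $S$ be the smallest closed face of $C$ containing $M$, regarded as a body in a reflexive space $Y$.
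If $z$ were a norm boundary point of $S$, some nonzero $p\in Y^*$ would attain its maximum over $S$ at $z$.
Then $p$ would be constant on $M$, and $\{y\in S:p(y)=p(z)\}$ would be a smaller closed face containing $M$.
Hence $z$ is interior to $S$, and the restriction of $\varphi$ to $S$ has a subgradient $p\in Y^*$ at $z$.
If $\varphi(z)\ge0$, then
\begin{equation}\label{eq:subgradient}
p(y-z)\le\varphi(y)-\varphi(z)<0,\qquad\forall y\in M.
\end{equation}
So $p$ attains its maximum over $\cl M$ at $z$ without being constant, which is impossible.
Therefore $\varphi(z)<0$, and $z\in M$ because $L$ is closed.
\qed

\begin{example}
The unit ball of a separable strictly convex reflexive space, with the weak topology, satisfies both conditions of Theorem \ref{th:reflexive}, since its proper faces are singletons.
The Hilbert cube $Q:=\{y\in\ell_2:|y_n|\le1/n\mbox{ for all }n\}$ satisfies neither, since it is affinely homeomorphic to the weak$^*$ compact unit ball of $\ell_\infty$.
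The two conditions are different.
The set
$$C:=\{(y,t)\in\ell_2\times[0,1]:\dist(y,Q)\le t\},$$
with the weak topology, is a reflexive body, but it has the closed face $Q\times\{0\}$.
\end{example}

\begin{remark}\label{re:continuous}
If $f(x,\cdot)$ is convex and continuous on $C$, then (\ref{eq:coupled}) gives a solution for every $C$ and every admissible $K$.
Indeed, if $(y_n)$ is dense in $\cl M$, then $\varphi(y_n)\le0$ for all $n$ and $\varphi(y_n)<0$ for some $n$, so $\sum_n2^{-n}y_n\in M$.
This is the kind of argument on which \cite{CaGi15,CaGi20} are based.
Theorem \ref{th:reflexive} identifies what is needed for lower semicontinuous functions, such as norms in weak topologies.
\end{remark}

\begin{remark}\label{re:sharp}
When $C$ is infinite dimensional, the closedness of the values of $K$ cannot be omitted, and convexity of $f(x,\cdot)$ cannot be weakened to quasiconvexity.
Finite dimensional affine sets are nowhere dense in $C$.
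So for each $x$ there is a dense sequence $(y_n)$ such that $x,y_1,y_2,\dots$ are affinely independent.
Its convex hull $M(x)$ defines a lower semicontinuous map without fixed points.
Put $f(x,y):=-1/n$ if $n$ is the first index with $y\in\conv\{y_1,\dots,y_n\}$, and $f(x,y):=0$ if there is none.
Then $f(x,\cdot)$ is quasiconvex and lower semicontinuous, and $F=M$.
\end{remark}

We turn to the decoupled criteria.
The first one, \cite[Theorem 3.2]{CGP}, applies to a bifunction which extends to an open set and is there quasiconvex in $y$ and upper semicontinuous in each variable separately.
We assume that $E$ is separable with respect to each continuous seminorm.
This covers every separable space and every space with its weak topology.

\begin{theorem}\label{th:limited}
Assume that $E$ is separable with respect to each continuous seminorm.
The following statements are equivalent.
\begin{enumerate}
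\item[\em a)]
$C$ is limited in $E$.
\item[\em b)]
Problem (\ref{eq:qep}) has a solution whenever $K$ is admissible and $f$ has an extension $\hat f:C\times A\to\R$, with $A\supseteq C$ open in $E$, such that the map $\hat F(x):=\{y\in A:\hat f(x,y)<0\}$ satisfies:
\begin{enumerate}
\item[\em i)] $\hat F$ is convex-valued on $\fix K$,
\item[\em ii)] $\hat F$ has open lower sections on $\fix K$,
\item[\em iii)] $\hat F(x)$ is open for all $x\in\partial_C\fix K$.
\end{enumerate}
\item[\em c)]
Problem (\ref{eq:qep}) has a solution whenever $K$ is continuous, its values are segments, and $f(x,y)=\langle T(x),y-x\rangle$, where $T:C\to E'$ is such that $f(\cdot,y)$ is upper semicontinuous on $C$ for every $y\in E$.
\end{enumerate}
\end{theorem}
{\bf Proof.} a) $\Rightarrow$ b).
Put $\Gamma:=\partial_C\fix K$.
We first show that the graph of $F$ is open in $\Gamma\times C$.
Otherwise there are $x_n\to x$ in $\Gamma$ and $y_n\to y$ in $C$ with $y\in\hat F(x)$ and $y_n\notin\hat F(x_n)$.
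By iii) there is a continuous seminorm $q$ such that $y+v\in\hat F(x)$ whenever $q(v)<1$.
By ii), each such point $y+v$ belongs to $\hat F(x_n)$ for large $n$.
In particular we may assume that $y\in\hat F(x_n)$ for all $n$.

Separating $y_n$ from the open convex set $\hat F(x_n)$ and normalizing, we obtain $p_n\in E'$ with
$$p_n(w-y)<p_n(y_n-y)=1,\qquad\forall w\in\hat F(x_n).$$
Thus $p_n(v)<1$ for large $n$ whenever $q(v)<1$, and consequently
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}|p_n(v)|\le q(v),\qquad\forall v\in E.
\end{equation}
Pass to a subsequence which converges at each point of a countable $q$-dense set.
By (\ref{eq:limsup}) it converges at every point of $E$, and its limit $p$ is linear with $|p|\le q$.
So $p\in E'$, and $p_n-p\to0$ uniformly on $C$ by a).
This gives the contradiction
$$1=(p_n-p)(y_n-y)+p(y_n-y)\longrightarrow0.$$

Suppose now that (\ref{eq:qep}) has no solution.
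On $\fix K$ the map $F$ has nonempty convex values and open lower sections.
A partition of unity turns its locally constant selections into a continuous selection.
For $x_0\in\Gamma$, take a continuous selection $k$ of $K$ with $k(x_0)\in F(x_0)$.
Since the graph of $F$ is open in $\Gamma\times C$, the function $k$ is a selection of $F\cap K$ near $x_0$ in $\Gamma$.
A second partition of unity yields a continuous selection of $F\cap K$ on $\Gamma$, against Lemma \ref{le:gluing}.

b) $\Rightarrow$ c).
Take $A:=E$.

c) $\Rightarrow$ a).
Suppose that $p_n\in E'$ tends to zero pointwise but not uniformly on $C$.
Choose distinct points $a,b\in C$, put $d:=(b-a)/2$, and take $g\in E'$ with $g(d)=1$.
Replacing $p_n$ by $p_n-p_n(d)g$, we may assume $p_n(d)=0$.
After passing to a subsequence and changing signs, there are $z_n\to z$ in $C$ with $\inf_np_n(z_n)>0$.
Put $v_n:=(z_n-z)/2$, so that $v_n\to0$.
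Since $p_n(z)\to0$, we may discard finitely many terms and rescale $p_n$ by bounded factors to get $p_n(v_n)=1$.
For fixed $n$, both $p_n(v_m)$ and $p_m(v_n)$ tend to zero as $m\to\infty$.
So, along a further subsequence,
$$|p_n(v_{n+1})|\le\frac12,\qquad|p_{n+1}(v_n)|\le\frac12,\qquad|g(v_n)|\le\frac14.$$

For $t=(1-s)/n+s/(n+1)$ with $s\in[0,1]$, let $v(t):=(1-s)v_n+sv_{n+1}$, and let $v(0):=0$.
The path $v$ is continuous on $[0,1]$, and $z+2v(t)\in C$.
The functional $(1-s)p_n+sp_{n+1}$ takes at $v(t)$ a value which is at least $1-3s(1-s)\ge1/4$.
Dividing it by this value, we obtain $P_t\in E'$ for $t\in(0,1]$ such that
$$P_t(v(t))=1,\qquad P_t(d)=0,\qquad\lim_{t\to0}P_t(y)=0\quad\forall y\in E.$$
The function $(t,y)\mapsto P_t(y)$ is continuous on $(0,1]\times E$.

Put $o:=(a+z)/2$ and define
$$\tau(x):=\min\{1,(g(x-o)-1/2)^+\},\qquad K(x):=o+v(\tau(x))+[0,1]d.$$
The map $K$ is continuous.
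Its values lie in $C$, since they consist of midpoints between $z+2v(\tau(x))$ and points of $[a,b]$.
Write $\tau=\tau(x)$.
If $\tau=0$, put $T(x):=-g$.
If $\tau>0$, put
$$\beta(x):=\min\{1,(2P_\tau(x-o)-1)^+\},\qquad T(x):=(2\beta(x)-1)g+\frac{\beta(x)}{\tau}P_\tau.$$
Let $f(x,y):=\langle T(x),y-x\rangle$ and fix $y\in E$.
On the open set $\{\tau>0\}$ the function $f(\cdot,y)$ is continuous, and
$$f(x,y)-g(x-y)=\beta(x)\Big(2g(y-x)+\frac1\tau P_\tau(y-x)\Big).$$
If $\beta(x)>0$, then $P_\tau(y-x)<P_\tau(y-o)-1/2$, and this is at most $-1/4$ for small $\tau$.
Since $g$ is bounded on $C$, there is $t_y>0$ such that
\begin{equation}\label{eq:usc}
f(x,y)\le g(x-y)\qquad\mbox{whenever }\tau(x)<t_y.
\end{equation}
Equality holds when $\tau(x)=0$.
Hence $f(\cdot,y)$ is upper semicontinuous on $C$.

Finally, let $x=o+v(\tau)+\lambda d$, with $\lambda\in[0,1]$, be a fixed point of $K$.
If $\tau=0$, then $\lambda\le1/2$, so $x+d/2\in K(x)$ and $f(x,x+d/2)=-1/2$.
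If $\tau>0$, then $\lambda+g(v(\tau))>1/2$, so $\lambda>1/4$.
Moreover $P_\tau(x-o)=1$, so $\beta(x)=1$.
For $0<\varepsilon\le1/4$ we get $x-\varepsilon d\in K(x)$ and $f(x,x-\varepsilon d)=-\varepsilon$.
Thus (\ref{eq:qep}) has no solution.
\qed

\begin{remark}
Continuity in each variable does not restore existence on a set which is not limited.
In the last construction replace $f$ by
$$\tilde f(x,y):=\max\{f(x,y),\,g(x-y)-\tau(x)\}.$$
This bifunction vanishes on the diagonal and is convex and continuous in $y$.
By (\ref{eq:usc}) it is continuous in $x$.
The same points, with $\varepsilon<\tau(x)$ in the second case, show that there is still no solution.
\end{remark}

\begin{remark}
By the Banach--Steinhaus theorem, compact sets are limited in a Fr\'echet space.
Passing to the closed linear span of $C$, we see that statement b) holds in every Fr\'echet space.
In a separable Banach space with the weak topology, it holds for a weakly compact convex set if and only if that set is norm compact.
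In particular it fails on the unit ball of $\ell_2$.
The examples in \cite{Ba12} show that the open graph property is lost in the weak topology of that space; here existence is lost as well.
\end{remark}

The two theorems take a simple form in dual spaces.
They are analogous to the characterizations of Banach space properties by convex functions in \cite{BoFaVa97}.

\begin{corollary}\label{cor:dual}
Let $X$ be a separable Banach space and give $X^*$ the weak$^*$ topology.
Consider all problems (\ref{eq:qep}) in which $C\subseteq X^*$ is nonempty, compact and convex, $K$ is admissible, and $f:C\times X^*\to\R$ vanishes on the diagonal and is convex in the second variable.
\begin{enumerate}
\item[\em a)]
All those for which $f(x,\cdot)$ is lower semicontinuous for each $x$, and (\ref{eq:coupled}) holds, have a solution if and only if $X$ is reflexive.
\item[\em b)]
All those for which $f(x,\cdot)$ is continuous on bounded sets for each $x$, and $f(\cdot,y)$ is upper semicontinuous for each $y\in X^*$, have a solution if and only if $X$ has the Schur property.
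\end{enumerate}
\end{corollary}
{\bf Proof.} a) If $X$ is reflexive, then $f(x,\cdot)$ has a subgradient in $X^{**}=X$ at every point.
So the argument in (\ref{eq:subgradient}) applies to every nonsupport point, and Lemmas \ref{le:selection} and \ref{le:gluing} give a solution.
If $X$ is not reflexive, let $S=C$ be the unit ball of $X^*$ and $K(x):=C$.
In Case 2 of Proposition \ref{pr:counter} we can take $\varphi=\gamma-1$ on all of $X^*$, and $l_j\in X$.
Then (\ref{eq:f}) defines a bifunction on $C\times X^*$, even norm Lipschitz in $y$, for which there is no solution.

b) Let $E$ be $X^*$ with the bounded weak$^*$ topology, the finest topology which agrees with the weak$^*$ topology on bounded sets.
It is locally convex with dual $X$ \cite{Me98}.
It is separable, being a countable union of metrizable compact sets.
The unit ball is limited in $E$ exactly when $X$ has the Schur property, and then so is every bounded set.
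Apply Theorem \ref{th:limited}.
\qed

Thus the conclusion of a) holds in $\ell_2$ and fails in $\ell_\infty=\ell_1^*$, while for b) the opposite is true.
Both hold only when $X$ is finite dimensional, since a reflexive space with the Schur property has a norm compact unit ball.

The last criterion is \cite[Theorem 3.4]{CGP}, which refines \cite[Theorem 3.2]{Cu95}.
It fails on every infinite dimensional domain, even for the most regular functions $f(x,\cdot)$.

\begin{theorem}\label{th:finite}
The set $C$ is finite dimensional if and only if problem (\ref{eq:qep}) has a solution whenever $K$ is admissible and
\begin{enumerate}
\item[\em i)]
$F$ is convex-valued and lower semicontinuous on $\fix K$,
\item[\em ii)]
$\aff K(x)=\aff C$ and $F(x)$ is open in $C$, for all $x\in\partial_C\fix K$.
\end{enumerate}
If $C$ is infinite dimensional, there is a counterexample in which $K$ is continuous, every $K(x)$ has nonempty interior in $C$, and every $f(x,\cdot)$ is continuous and affine.
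\end{theorem}
{\bf Proof.} The finite dimensional case is \cite[Theorem 3.4]{CGP}.
Let $C$ be infinite dimensional.
Take a continuous affine function $g$ on $C$ with $\min_Cg=g(a)=0$ and $\max_Cg=g(b)=1$.
Let $(y_n)$ be dense in $C$ with $y_1=a$, and put $c:=\sum_n2^{-n}y_n$.

The continuous affine functions on $C$ form an infinite dimensional space.
So we can choose linearly independent ones $u_1,u_2,\dots$ such that $u_n$ vanishes at $c,y_1,\dots,y_n$.
Define $h_t$ for $t\in(0,1]$ by $h_{1/n}:=u_n$ and linear interpolation.
Each $h_t$ is nonzero and vanishes at the nonsupport point $c$, so it takes both signs.
Dividing by its maximum, we may assume $\max_Ch_t=1$.
The path $t\mapsto h_t$ is continuous in the uniform norm on $(0,1]$, and $h_t(y_n)=0$ for $t\le1/n$.
Put $h_0:=0$ and $\tau=\tau(x):=(g(x)-1/2)^+$, and define
$$K(x):=\{y\in C:h_\tau(y)\le0\},$$
$$f(x,y):=\left\{\begin{array}{ll}
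g(x)-g(y) & \mbox{ if } \tau=0,\\
h_\tau(x)-h_\tau(y)+\tau\,(g(y)-g(x)) & \mbox{ if } \tau>0.
\end{array}\right.$$

Each $K(x)$ has nonempty interior in $C$.
It therefore contains a homothetic copy of $C$, and $\aff K(x)=\aff C$.
The graph of $K$ is closed, because $K(x)=C$ when $\tau=0$.
Where $\tau>0$, the map $K$ is lower semicontinuous because $\{h_\tau<0\}$ is dense in $K(x)$.
Where $\tau=0$, it is so because $y_n\in K(x')$ as soon as $\tau(x')\le1/n$.

At points with $\tau>0$ each $f(\cdot,y)$ is continuous, so $F$ is lower semicontinuous there.
Let $\tau(x)=0$ and let an open set $V$ meet $F(x)$.
Choose $y_n\in V\cap F(x)$, and let $x'\in\fix K$ be close to $x$.
If $\tau(x')=0$, then $y_n\in F(x')$.
If $t:=\tau(x')>0$, choose $w\in C$ with $h_t(w)=1$ and put $y:=(1-2t)y_n+2tw$.
Since $t$ is small and $C$ is bounded, $y\in V$ and $h_t(y_n)=0$.
As $h_t(x')\le0$, we obtain $f(x',y)\le-2t+t<0$.
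Hence i) and ii) hold.

Let $x\in\fix K$.
If $\tau=0$, then $b\in K(x)$ and $f(x,b)\le-1/2$.
If $\tau>0$, then $a\in K(x)$ and $f(x,a)=h_\tau(x)-\tau g(x)<0$.
So there is no solution.
\qed

\section{Conclusions}

For metrizable compact convex domains and closed-valued constraints, we have found the exact infinite dimensional range of three existence theorems of \cite{CGP}.
The basic theorem, for convex lower semicontinuous bifunctions, depends on the reflexivity of the closed faces of the domain.
The criterion for extended bifunctions, in spaces which are separable for each continuous seminorm, depends on the domain being limited.
The criterion for full dimensional constraints does not extend at all.

The sufficiency proofs also retain the information on the position of a solution given in \cite{CGP}.
By Lemma \ref{le:gluing}, either some point of $\partial_C\fix K$ solves (\ref{eq:qep}), or some point of $\fix K$ solves (\ref{eq:ep}).

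We have not treated nonmetrizable domains, where the selection theorem used here is not available, or unbounded domains.
It would be of interest to know whether coercivity conditions such as those of \cite{CoHaSv19} lead to the same characterizations in the unbounded case.

\end{document}
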